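# A short proof of FDP consistency for large-scale Huber regression under the sharp growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song, Zhou and Zhou (2023) test $p$ general linear hypotheses by adaptive Huber regression on $d$ covariates and $n$ observations. Their main theorem states that a chi-squared approximation of the false discovery proportion (FDP) is consistent at each fixed threshold. We give a short proof from one deterministic lemma, a standard singular value bound and Lyapunov's central limit theorem. As in their work, the design is sub-Gaussian, a positive fraction of the nulls is true, and the errors are independent of the design, weakly correlated, and have bounded $(2+\delta)$th moments. The statistics may use any relatively consistent estimator of the asymptotic covariance. We prove the theorem for $\log p+d=o(n^{\delta/(2+2\delta)})$, the range in which those authors apply it, and show that it is false for every other growth rate its printed hypotheses allow. If $d^{3/2}\log n=o(n)$, the proof identifies exactly the models in which the conclusion holds. The same lemma yields their covariance bound, with a corrected constant and without the smoothing term.

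*Key words and phrases:* False discovery proportion; General linear hypotheses; Huber loss; Multivariate regression; Truncation bias.

## 1. Introduction

Studies of gene expression or word usage regress thousands of responses on a common design and test one hypothesis for each response. Choosing a rejection threshold requires an estimate of the false discovery proportion (FDP). This estimate rests on a reference distribution for the null statistics, which is harder to justify when the errors are skewed or heavy-tailed.

Song, Zhou and Zhou (2023), hereafter SZZ, use Wald statistics based on Huber regression with a diverging robustification parameter. Their main result, Theorem 1, asserts that the chi-squared approximation of the FDP is consistent. Their Proposition 1 is the case of known covariances, and their Theorem 2 supplies a suitable covariance estimator. Their analysis uses a non-asymptotic Bahadur representation, a quantitative distributional approximation that is uniform over the responses, and the continuity of a smoothed second derivative of the loss.

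Two observations shorten the argument. First, the Huber score is exactly linear at all but a few observations, and no small set of observations carries much of the design. The estimator can therefore be linearized deterministically. Second, the variance of a proportion involves only two tests at a time. A qualitative central limit theorem for pairs is therefore enough, however large $p$ is.

The resulting proof of the main theorem is Sections S1 and S2. It needs no uniform bound on a score process, no Berry–Esseen inequality, no Gaussian comparison and no union bound over the responses. It also reveals a necessary correction. As printed, Proposition 1 and Theorem 1 of SZZ allow all $\log p=o(n^{1/2})$ and $d=o(n)$. They are false in that generality, because truncation biases the intercept. We prove them whenever $\log p+d=o(n^{\delta/(2+2\delta)})$, which SZZ assume when combining their two theorems, and give a counterexample for every other growth rate.

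Section 2 describes the model, the tests and related work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. Model and Methodology

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, $\mathbf 1$ for the vector of $n$ ones, and $\mathbb I(\cdot)$ for an indicator. Scalar functions act on vectors entrywise. Let $G_q(z;\lambda)$ be the probability that a chi-squared variable with $q$ degrees of freedom and noncentrality $\lambda$ exceeds $z$.

The observations follow
$$Y_{ij}=\mathbf Z_i^{\mathrm T}\boldsymbol\theta_j+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p,$$
where $\mathbf Z_i=(1,\mathbf X_i^{\mathrm T})^{\mathrm T}\in\mathbb R^{d+1}$ is the $i$th row of the design matrix $\mathbf Z$. Put $\boldsymbol\Sigma_Z=\mathbb E(\mathbf Z_1\mathbf Z_1^{\mathrm T})$ and $\widehat{\boldsymbol\Sigma}_Z=\mathbf Z^{\mathrm T}\mathbf Z/n$. The hypotheses are $H_{0j}:\mathbf C\boldsymbol\theta_j=\mathbf c_{0j}$, where $\mathbf C\in\mathbb R^{q\times(d+1)}$ has rank $q$. All distributions and dimensions, including $q$, may depend on $n\ge3$.

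Fix $\delta\in(0,2]$. Let $\sigma_j^2=\operatorname{var}(\epsilon_{1j})$, $v_j=(\mathbb E|\epsilon_{1j}|^{2+\delta})^{1/(2+\delta)}$ and $r_{jl}=\operatorname{corr}(\epsilon_{1j},\epsilon_{1l})$. Throughout,
$$w=\log(np)+d,\qquad \gamma=(w/n)^{\delta/(2+\delta)},\qquad \tau_j=\tau_{0j}(n/w)^{1/(2+\delta)}\quad\text{with }\tau_{0j}\ge v_j .$$
The Huber loss $\ell_\tau(x)$ equals $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Write $\psi_j=\ell'_{\tau_j}$, and let $\widehat{\boldsymbol\theta}_j$ be any minimizer of $\sum_i\ell_{\tau_j}(Y_{ij}-\mathbf Z_i^{\mathrm T}\boldsymbol\theta)$.

### 2.1 Test procedure for general linear hypotheses

The asymptotic covariance of $n^{1/2}\widehat{\boldsymbol\theta}_j$ is $\boldsymbol\Sigma_j=\sigma_j^2\boldsymbol\Sigma_Z^{-1}$. SZZ write $\boldsymbol\Sigma_j=\operatorname{cov}(n^{1/2}\widehat{\boldsymbol\theta}_j)$, which under their conditions has to be read asymptotically. With a binary covariate, for instance, the design is singular with positive probability, and the minimizer is then arbitrary along a line. Proposition 3 treats the exact covariance under a further moment assumption.

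Given estimators $\widetilde{\boldsymbol\Sigma}_j$ of $\boldsymbol\Sigma_j$, the test statistics are
$$V_j=n(\mathbf C\widehat{\boldsymbol\theta}_j-\mathbf c_{0j})^{\mathrm T}(\mathbf C\widetilde{\boldsymbol\Sigma}_j\mathbf C^{\mathrm T})^{-1}(\mathbf C\widehat{\boldsymbol\theta}_j-\mathbf c_{0j}).$$
Let $\mathcal H_0$ index the $p_0$ true nulls. With $V(z)=\sum_{j\in\mathcal H_0}\mathbb I(V_j>z)$ and $R(z)=\max\{1,\sum_{j=1}^p\mathbb I(V_j>z)\}$, define
$$\mathrm{FDP}(z)=\frac{V(z)}{R(z)},\qquad \mathrm{AFDP}(z)=\frac{p_0\,G_q(z;0)}{R(z)}.$$

### 2.2 The Huber-type estimator of $\boldsymbol\Sigma_j$

Let $e_{ij}=Y_{ij}-\mathbf Z_i^{\mathrm T}\widehat{\boldsymbol\theta}_j$. Take any weights $\omega_{ij}\in[0,1]$ with $\omega_{ij}=1$ whenever $|e_{ij}|\le\tau_j$. Put $\mathbf W_j=n^{-1}\sum_i\omega_{ij}\mathbf Z_i\mathbf Z_i^{\mathrm T}$, $m_j=n^{-1}\sum_i\omega_{ij}$, $K_j=1+(d+1)(1-m_j)/(nm_j)$, and
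$$\widehat{\boldsymbol\Sigma}_j=\frac{\sum_i\psi_j(e_{ij})^2}{(n-d-1)K_j}\,\mathbf W_j^{-1}\widehat{\boldsymbol\Sigma}_Z\mathbf W_j^{-1}.\tag{2.1}$$
The estimator of SZZ is the case in which the weight falls linearly to zero as $|e_{ij}|$ goes from $\tau_j$ to $\tau_j+h_n$.

### 2.3 Related works

Zhou et al. (2018) prove a non-asymptotic Bahadur representation for adaptive Huber regression by empirical process methods. Fan et al. (2019) establish FDP consistency for robust tests of means. SZZ build on this line of work, and we know of no other proof of their theorem. Our account of their statements and method follows the main text of the accepted manuscript. We have not seen its supplement.

The closest precedent for our Lemma 1 is Theorem 3.1 of Pensia, Jog and Loh (2020). It bounds the error of Huber regression using a condition on subsets of the design and the rarity of errors above $\tau/2$. Such subset conditions, and their verification by a union bound, appear in Bhatia, Jain and Kar (2015). Shrinking an estimator into a ball is a standard convexity device, used for example by Sun, Zhou and Fan (2020). Our addition is that a single inequality of this kind also gives the Bahadur remainder and controls $\mathbf W_j$.

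Asymptotic normality under vanishing leverage is due to Huber (1973). Passing from pairwise limits to an empirical law is classical (Sznitman, 1991); Azriel and Schwartzman (2015) treat Gaussian variables with vanishing average correlation. It is also known that asymmetry biases the intercept and not the slopes (Carroll and Welsh, 1988). The size of this bias appears in Theorem 2.2 of Zhou et al. (2018).

## 3. Statistical Guarantees

### 3.1 Approximation of FDP

**Condition 1.** (i) $p\to\infty$, $\log p=o(n^{1/2})$ and $d=o(n)$; (ii) the vectors $(\epsilon_{i1},\ldots,\epsilon_{ip})$ are i.i.d., centered and independent of $\mathbf Z$; (iii) $c_\epsilon\le\sigma_j\le v_j\le C_\epsilon$ for all $j$ and some constants $c_\epsilon,C_\epsilon>0$; (iv) $\bar r:=p^{-2}\sum_{j,l}|r_{jl}|\to0$; (v) $p_0\ge ap$ for a constant $a>0$.

**Condition 2.** The $\mathbf Z_i$ are i.i.d., $\boldsymbol\Sigma_Z$ is positive definite, and there is a constant $A_0$ such that $\mathbb P(|\mathbf u^{\mathrm T}\boldsymbol\Sigma_Z^{-1/2}\mathbf Z_1|\ge A_0t)\le2e^{-t^2}$ for all unit vectors $\mathbf u$ and $t\ge0$.

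These are the assumptions of SZZ, except that (iv) is weaker. They require $\bar r$ to decay polynomially in $p$, and the off-diagonal correlations to stay away from $\pm1$.

Of the covariance estimators we require
$$\max_{j}\|\boldsymbol\Sigma_j^{-1/2}\widetilde{\boldsymbol\Sigma}_j\boldsymbol\Sigma_j^{-1/2}-\mathbf I\|=o_{\mathbb P}(1).\tag{3.1}$$
This covers known covariances. SZZ assume $\max_j\|\widetilde{\boldsymbol\Sigma}_j-\boldsymbol\Sigma_j\|=o_{\mathbb P}(1/w)$, which implies (3.1) if $\lambda_{\max}(\boldsymbol\Sigma_Z)=O(w)$, and hence if the covariates have bounded second moments. Some such normalization is implicit in their statement. If a covariate is multiplied by $n$, an estimator that doubles the variance of its slope meets their requirement, yet halves the statistics for that slope.

Let $\mathbf c$ be the first column of $\mathbf C$. The effect of truncation is measured by
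$$b_j=\mathbb E\psi_j(\epsilon_{1j}),\qquad \lambda_j=nb_j^2\,\mathbf c^{\mathrm T}(\mathbf C\boldsymbol\Sigma_j\mathbf C^{\mathrm T})^{-1}\mathbf c,\qquad B_n(z)=\frac1{p_0}\sum_{j\in\mathcal H_0}\{G_q(z;\lambda_j)-G_q(z;0)\}.$$

**Proposition 1.** *Assume Conditions 1 and 2, (3.1), and $d^{3/2}\log n=o(n)$. For every fixed $z\ge0$,*
$$V(z)/p_0=G_q(z;0)+B_n(z)+o_{\mathbb P}(1).$$

**Theorem 1.** *Assume Conditions 1 and 2 and (3.1), and fix $z\ge0$.*

*(a) We have $|\mathrm{FDP}(z)-\mathrm{AFDP}(z)|=o_{\mathbb P}(1)$ whenever*
$$\log p+d=o(n^{\delta/(2+2\delta)}),\quad\text{or equivalently}\quad w\gamma\to0.\tag{3.2}$$

*(b) More generally, if $d^{3/2}\log n=o(n)$, this conclusion holds if and only if $B_n(z)\to0$. In particular, it then holds if the hypotheses do not involve the intercept, or if the errors are symmetric.*

The range in part (a) cannot be enlarged.

**Proposition 2.** *Let $p=p(n)$ and $d=d(n)$ satisfy Condition 1(i) but not (3.2). There is a model satisfying Conditions 1 and 2, with independent error coordinates, $q=1$, $\tau_{0j}=2$ and $\widetilde{\boldsymbol\Sigma}_j=\boldsymbol\Sigma_j$, in which the conclusion of Theorem 1(a) fails for every $z>0$.*

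Failure also occurs with a fixed error law. Take $\delta=2$, one standard normal covariate, $p=\lceil\exp(n^{9/20})\rceil$, $\tau_{0j}=v_j$, and independent centered Pareto errors of shape $9/2$. Test the intercepts, with all nulls true. Then $\tau_j\asymp n^{11/80}$ and $|b_j|\asymp\tau_j^{-7/2}$, so $\lambda_j\asymp n^{3/80}\to\infty$. By Proposition 1, $\mathrm{FDP}(z)\to1$ and $\mathrm{AFDP}(z)\to G_1(z;0)<1$ in probability for $z>0$.

### 3.2 Guarantees for the covariance estimator

**Theorem 2.** *Assume Conditions 1(ii), 1(iii) and 2. There is a constant $A$, depending only on $A_0$, such that if $n\ge Aw$, then with probability at least $1-9/n$,*
$$\|\boldsymbol\Sigma_Z^{1/2}(\widehat{\boldsymbol\Sigma}_j-\boldsymbol\Sigma_j)\boldsymbol\Sigma_Z^{1/2}\|\le A\tau_{0j}^2\,\gamma\qquad\text{for all }1\le j\le p.$$

Under Conditions 1 and 2 with bounded $\tau_{0j}$, the estimators (2.1) therefore satisfy (3.1), and Theorem 1 applies to the statistics of SZZ.

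Theorem 2 gives $\max_j\|\widehat{\boldsymbol\Sigma}_j-\boldsymbol\Sigma_j\|\le C_1\gamma$ with $C_1=A\max_j\tau_{0j}^2/\lambda_{\min}(\boldsymbol\Sigma_Z)$. This is the bound in their Theorem 2 without its term in $1/h_n$, so smoothing is unnecessary. They do not list the dependence of $C_1$ on $\lambda_{\min}(\boldsymbol\Sigma_Z)$ and $\tau_{0j}$, but both are needed. Multiplying a covariate by a small $s$ multiplies the corresponding diagonal entry of $\widehat{\boldsymbol\Sigma}_j-\boldsymbol\Sigma_j$ by $s^{-2}$. Letting $\tau_{0j}\to\infty$ gives the least squares estimator, which is not uniformly consistent for independent Pareto errors when $p$ is a large power of $n$.

**Proposition 3.** *Assume Conditions 1 and 2, $w\log n=O(n^{1/2})$, $\max_j\tau_{0j}=O(1)$, and $\mathbb E\|\boldsymbol\Sigma_Z^{1/2}\widehat{\boldsymbol\Sigma}_Z^{-1}\boldsymbol\Sigma_Z^{1/2}\|^2=O(1)$. Then*
$$\max_j\|\boldsymbol\Sigma_Z^{1/2}\{\operatorname{cov}(n^{1/2}\widehat{\boldsymbol\theta}_j)-\boldsymbol\Sigma_j\}\boldsymbol\Sigma_Z^{1/2}\|=O(\gamma).$$

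Under these assumptions the exact covariance may replace $\boldsymbol\Sigma_j$ in (3.1) and, with a larger constant, in Theorem 2. The Pareto example satisfies them, so it is a counterexample under either reading of $\boldsymbol\Sigma_j$.

## 4. Discussions

Like the theorem of SZZ, Theorem 1 concerns a fixed threshold. Thresholds that grow with $p$ call for relative tail approximations, which our argument does not provide. We also do not obtain the convergence rate that SZZ announce in a remark after their Proposition 1.

When $d=o(n)$ but $d^{3/2}\log n\ne o(n)$, Proposition 2 shows that the general statement is false. We have not determined which individual models retain consistency in that range.

## Supplementary Materials

Let $\mathbf H$ be the orthogonal projection onto the column space $\mathcal L$ of $\mathbf Z$, and write
$$\boldsymbol\epsilon_{(j)}=(\epsilon_{1j},\ldots,\epsilon_{nj})^{\mathrm T},\qquad \mathbf f_j=\mathbf Z(\widehat{\boldsymbol\theta}_j-\boldsymbol\theta_j),\qquad \mathbf g_j=\mathbf H\psi_j(\boldsymbol\epsilon_{(j)}).$$
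Note that $d+1\le w$. Since $\tau_{0j}\ge v_j$, we have
$$\mathbb E|\epsilon_{1j}/\tau_j|^{2+\delta}\le w/n,\qquad \mathbb E\{\epsilon_{1j}^2\mathbb I(|\epsilon_{1j}|>\tau_j)\}\le v_j^2\gamma,\qquad nb_j^2\le v_j^2w\gamma.\tag{S.1}$$
The last bound uses $|b_j|\le\mathbb E\{|\epsilon_{1j}|\mathbb I(|\epsilon_{1j}|>\tau_j)\}\le v_j^{2+\delta}\tau_j^{-1-\delta}$.

### S1. Two lemmas

The first lemma is deterministic. We drop the index $j$, so that $\mathbf f$ minimizes $\sum_i\ell_\tau(\epsilon_i-f_i)$ over $\mathcal L$.

**Lemma 1.** *Let $k\ge1$ be an integer and $0\le\rho\le1/2$. Suppose that*

*(a) $\sum_{i\in S}u_i^2\le\rho\|\mathbf u\|^2$ for all $\mathbf u\in\mathcal L$ and all sets $S$ with $|S|\le2k$;*

*(b) at most $k$ of the $|\epsilon_i|$ exceed $\tau/2$;*

*(c) $\|\mathbf g\|<\tau\sqrt k/4$.*

*Then $\|\mathbf f\|\le2\|\mathbf g\|$ and $\|\mathbf f-\mathbf g\|\le2\rho\|\mathbf g\|$, and at most $2k$ of the $|\epsilon_i-f_i|$ exceed $\tau$.*

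*Proof.* Let $\mathbf u=t\mathbf f$, where $t\in(0,1]$ is the largest value with $\|\mathbf u\|\le\tau\sqrt k/2$. The set $S$ of indices with $|\epsilon_i|>\tau/2$ or $|u_i|>\tau/2$ has at most $2k$ elements. Define $\mathbf s$ by
$$\psi(\boldsymbol\epsilon-\mathbf u)=\psi(\boldsymbol\epsilon)-\mathbf u+\mathbf s.$$
The map $x\mapsto x-\psi(x)$ is 1-Lipschitz and vanishes on $[-\tau,\tau]$, so $|s_i|\le|u_i|\,\mathbb I(i\in S)$. By Cauchy–Schwarz on $S$ and two uses of (a),
$$\|\mathbf H\mathbf s\|^2=\langle\mathbf H\mathbf s,\mathbf s\rangle\le\rho\|\mathbf H\mathbf s\|\|\mathbf u\|,\qquad\text{so}\qquad\|\mathbf H\mathbf s\|\le\rho\|\mathbf u\|.$$
The convex objective is nonincreasing along the segment from $\mathbf 0$ to its minimizer $\mathbf f$. Hence
$$0\le\langle\mathbf u,\psi(\boldsymbol\epsilon-\mathbf u)\rangle=\langle\mathbf u,\mathbf g-\mathbf u+\mathbf H\mathbf s\rangle\le\|\mathbf u\|\,(\|\mathbf g\|-\|\mathbf u\|/2).$$
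Thus $\|\mathbf u\|\le2\|\mathbf g\|<\tau\sqrt k/2$, which forces $t=1$ and $\mathbf u=\mathbf f$. The normal equation $\mathbf H\psi(\boldsymbol\epsilon-\mathbf f)=\mathbf 0$ now reads $\mathbf f-\mathbf g=\mathbf H\mathbf s$. Finally, $|\epsilon_i-f_i|\le\tau$ outside $S$. ∎

To check (a) we use Theorem 5.39 of Vershynin (2012), which does not require centered rows. Let $\mathbf M$ be an $N\times D$ matrix whose rows are independent, have second moment matrix $\mathbf I$, and obey the tail bound in Condition 2. For $t\ge0$, with probability at least $1-2e^{-t}$,
$$\sup_{\|\mathbf u\|=1}\big|\|\mathbf M\mathbf u\|-\sqrt N\big|\le A_1\sqrt{D+t},\tag{S.2}$$
where $A_1$ depends only on $A_0$.

**Lemma 2.** *Assume Conditions 1(ii), 1(iii) and 2. Fix $L\ge120$ and put $k=\lceil Lw\rceil$. There is a constant $A_2=A_2(A_0,L)$ such that the following holds when $w/n$ is small enough in terms of $A_0$ and $L$. On an event $\mathcal D$ determined by $\mathbf Z$, of probability at least $1-4e^{-w}$,*
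$$\|\boldsymbol\Sigma_Z^{-1/2}\widehat{\boldsymbol\Sigma}_Z\boldsymbol\Sigma_Z^{-1/2}-\mathbf I\|\le A_2\sqrt{w/n}\le1/2,\tag{S.3}$$
*and (a) holds with $\rho=A_2(w/n)\log(en/w)\le1/2$. For each $j$, (b) fails with probability at most $e^{-w}$.*

*Proof.* Applying (S.2) to $\mathbf Z\boldsymbol\Sigma_Z^{-1/2}$ with $t=w$ gives (S.3). Apply it also to each submatrix of $2k$ rows, with $t=w+2k\log\{en/(2k)\}$. There are at most $\{en/(2k)\}^{2k}$ such submatrices. With probability at least $1-2e^{-w}$, they all have squared norm at most a constant times $w\log(en/w)$. By (S.3), the smallest squared singular value of the whole matrix is at least $n/2$, and (a) follows.

By (S.1), $\mathbb P(|\epsilon_{1j}|>\tau_j/2)\le16w/n$. So (b) fails with probability at most $\binom nk(16w/n)^k\le(16ew/k)^k\le e^{-w}$. ∎

### S2. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Take $L=120$ and work on $\mathcal D$, whose probability tends to one. In Steps 1 and 2, $j=j(n)$ and $l=l(n)$ are arbitrary sequences in $\mathcal H_0$.

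*Step 1: one statistic.* By independence and (S.1),
$$\mathbb E\|\mathbf g_j\|^2\le(d+1)\sigma_j^2+nb_j^2\le2v_j^2w.$$
Since $\tau_j/v_j\to\infty$, Markov's inequality shows that (c) holds with probability tending to one. Lemmas 1 and 2 give
$$\|\mathbf f_j-\mathbf g_j\|=O_{\mathbb P}(\rho\sqrt w)=o_{\mathbb P}(1).\tag{S.4}$$
The last equality is the only use of $d^{3/2}\log n=o(n)$.

Let the columns of $\mathbf Q\in\mathbb R^{n\times q}$ be an orthonormal basis of the column space of $\mathbf Z\widehat{\boldsymbol\Sigma}_Z^{-1}\mathbf C^{\mathrm T}$. Choose the basis as a function of $\mathbf Z$, so that $\mathbf Q^{\mathrm T}\mathbf 1$ is a nonnegative multiple of the first coordinate vector $\mathbf e_1$. For every $\boldsymbol\vartheta\in\mathbb R^{d+1}$,
$$\|\mathbf Q^{\mathrm T}\mathbf Z\boldsymbol\vartheta\|^2=n(\mathbf C\boldsymbol\vartheta)^{\mathrm T}(\mathbf C\widehat{\boldsymbol\Sigma}_Z^{-1}\mathbf C^{\mathrm T})^{-1}\mathbf C\boldsymbol\vartheta.$$
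Take $\boldsymbol\vartheta=\widehat{\boldsymbol\theta}_j-\boldsymbol\theta_j$, and then $\boldsymbol\vartheta=(1,0,\ldots,0)^{\mathrm T}$. By (3.1) and (S.3),
$$V_j=\{1+o_{\mathbb P}(1)\}\|\mathbf Q^{\mathrm T}\mathbf f_j/\sigma_j\|^2,\qquad b_j\mathbf Q^{\mathrm T}\mathbf 1/\sigma_j=\{1+o_{\mathbb P}(1)\}\eta_j\mathbf e_1,$$
where $\eta_j=\operatorname{sign}(b_j)\sqrt{\lambda_j}$.

The entries of $\psi_j(\boldsymbol\epsilon_{(j)})-\boldsymbol\epsilon_{(j)}-b_j\mathbf 1$ are i.i.d., centered and independent of $\mathbf Q$. By (S.1), their variance is at most $v_j^2\gamma\to0$. The inner product of this vector with any column of $\mathbf Q$ is therefore $o_{\mathbb P}(1)$. Since $\mathbf Q^{\mathrm T}\mathbf H=\mathbf Q^{\mathrm T}$, (S.4) gives, in each coordinate,
$$\mathbf Q^{\mathrm T}\mathbf f_j/\sigma_j=\mathbf Q^{\mathrm T}\boldsymbol\epsilon_{(j)}/\sigma_j+\{1+o_{\mathbb P}(1)\}\eta_j\mathbf e_1+o_{\mathbb P}(1).\tag{S.5}$$

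*Step 2: two statistics.* Put $\xi_j=\mathbb I(V_j>z)-G_q(z;\lambda_j)$. We claim that $\mathbb E(\xi_j\xi_l)\to0$ if $r_{jl}\to0$. By passing to subsequences, we may assume that $\eta_j$ and $\eta_l$ converge in $[-\infty,\infty]$, and that $q$ is constant or tends to infinity.

Let $\mathbf Q_m$ consist of a fixed number $m$ of columns of $\mathbf Q$. Given $\mathbf Z$, the vector
$$(\mathbf Q_m^{\mathrm T}\boldsymbol\epsilon_{(j)}/\sigma_j,\ \mathbf Q_m^{\mathrm T}\boldsymbol\epsilon_{(l)}/\sigma_l)$$
is a sum of $n$ independent centered vectors. Its covariance has diagonal blocks $\mathbf I_m$ and off-diagonal blocks $r_{jl}\mathbf I_m$. By (a), every squared entry of $\mathbf Q$ is at most $\rho$. The $(2+\delta)$th absolute moments of the summands thus add up to $O(\rho^{\delta/2})\to0$. Lyapunov's theorem gives the limit $N(\mathbf 0,\mathbf I_{2m})$ along every sequence of designs in $\mathcal D$, and hence unconditionally.

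If $q$ is constant, take $m=q$. By (S.5), $(V_j,V_l)$ converges in law to a pair of independent chi-squared variables with noncentralities $\lim\lambda_j$ and $\lim\lambda_l$, where infinite noncentrality means the value $+\infty$. Neither limit has an atom at $z$, so the claim follows.

If $q\to\infty$, use columns $2,\ldots,m+1$. Then (S.5) gives $\liminf\mathbb P(V_j>z)\ge G_m(z;0)$ for every $m$. Both $\mathbb P(V_j>z)$ and $G_q(z;\lambda_j)$ therefore tend to one, so $\mathbb E|\xi_j|\to0$ and the claim again follows.

*Step 3: averaging.* At most $p^2\bar r^{1/2}$ pairs have $|r_{jl}|>\bar r^{1/2}$, and $|\xi_j|\le1$. Hence
$$\mathbb E\Big(\frac1{p_0}\sum_{j\in\mathcal H_0}\xi_j\Big)^2\le\frac{\bar r^{1/2}}{a^2}+\max_{j,l\in\mathcal H_0:\ |r_{jl}|\le\bar r^{1/2}}|\mathbb E(\xi_j\xi_l)|.$$
Step 2, applied to a maximizing pair for each $n$, shows that the right side tends to zero. ∎

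*Proof of Theorem 1.* In both parts $d^{3/2}\log n=o(n)$, so Proposition 1 gives
$$\mathrm{FDP}(z)-\mathrm{AFDP}(z)=\frac{p_0}{R(z)}\{B_n(z)+o_{\mathbb P}(1)\}.$$
A noncentral chi-squared law is that of $\chi^2_{q+2N}$ with $N$ Poisson of mean $\lambda/2$. Therefore $0\le G_q(z;\lambda)-G_q(z;0)\le\lambda/2$. In particular,
$$R(z)/p_0\ge V(z)/p_0\ge G_1(z;0)+o_{\mathbb P}(1).$$
As $R(z)\le p$, we get $a\le p_0/R(z)=O_{\mathbb P}(1)$, which proves the equivalence in (b). If $\mathbf c=\mathbf 0$ or the errors are symmetric, every $\lambda_j$ is zero.

For (a), note that $\mathbf C^{\mathrm T}(\mathbf C\boldsymbol\Sigma_Z^{-1}\mathbf C^{\mathrm T})^{-1}\mathbf C\preceq\boldsymbol\Sigma_Z$, and that the first diagonal entry of $\boldsymbol\Sigma_Z$ is one. By (S.1),
$$\lambda_j\le nb_j^2/\sigma_j^2\le(C_\epsilon/c_\epsilon)^2w\gamma\to0$$
uniformly in $j$. Thus $B_n(z)\to0$. ∎

### S3. Proof of Proposition 2

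Take $\mathbf X_i\sim N(\mathbf 0,\mathbf I_d)$ and $\mathbf C=(1,0,\ldots,0)$, with all nulls true. Put $s=(n/w)^{1/(2+\delta)}\to\infty$ and $\pi=(8s)^{-(2+\delta)}$. Let the $\epsilon_{ij}$ be independent copies of
$$\epsilon=\zeta+4s(J-\pi),$$
where $\zeta$ is a uniform random sign and $J$ is an independent Bernoulli$(\pi)$ variable. Then $1\le\sigma_j\le v_j\le1+8s\pi^{1/(2+\delta)}=2$. So the conditions hold with $\tau_j=2s$.

For large $n$, we have $|\epsilon|\le\tau_j$ when $J=0$, and $\epsilon-\tau_j\ge s$ when $J=1$. Hence $b_j\le-\pi s$, and the common value of the $\lambda_j$ satisfies
$$\lambda_1\ge n\pi^2s^2/4\ge8^{-8}w\gamma/4.$$
Since $\rho=o(\sqrt\gamma)$, the remainder $O_{\mathbb P}(\rho\sqrt w)$ in (S.4) is $o_{\mathbb P}(|\eta_j|)$. As $q=1$, it is absorbed by the middle term of (S.5). The proofs of Proposition 1 and Theorem 1(b) thus apply to this model for every $d=o(n)$.

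Because (3.2) fails, $\lambda_1\not\to0$. For $z>0$ the function $G_1(z;\cdot)$ is strictly increasing, so $B_n(z)\not\to0$. ∎

### S4. Proof of Theorem 2

We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If independent variables $U_i$ satisfy $\sum_i\mathbb E|U_i|^m\le m!\,\nu\kappa^{m-2}/2$ for all integers $m\ge2$, then
$$\mathbb P\Big\{\Big|\sum_i(U_i-\mathbb EU_i)\Big|>\sqrt{2\nu t}+\kappa t\Big\}\le2e^{-t}\qquad(t>0).$$

Fix $j$ and drop it from the notation. By a linear change of the regressors and a rescaling of the response, assume $\boldsymbol\Sigma_Z=\mathbf I$ and $\tau_0=1$. Then $\sigma\le v\le1\le\tau$ and $\tau^2w/n=\gamma\le1$. In this section, implied constants depend only on $A_0$.

For a unit vector $\mathbf u$ and $m\ge2$, Condition 2 gives $\mathbb E|\mathbf u^{\mathrm T}\mathbf Z_i|^m\le2\Gamma(m/2+1)A_0^m\le m!A_0^m$. Apply Bernstein's inequality to $U_i=\psi(\epsilon_i)\mathbf u^{\mathrm T}\mathbf Z_i$, with $\nu=2nA_0^2$, $\kappa=A_0\tau$ and $t=3w$. Both $n|b|$ and $\tau w$ are at most $\sqrt{nw}$, so $|\sum_iU_i|\le(1+7A_0)\sqrt{nw}$ except with probability $2e^{-3w}$.

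The unit sphere has a $1/2$-net with at most $5^{d+1}\le e^{2w}$ points. Hence, except with probability $2e^{-w}$,
$$\|\mathbf Z^{\mathrm T}\psi(\boldsymbol\epsilon)\|\le2(1+7A_0)\sqrt{nw}.$$
Together with (S.3), this gives $\|\mathbf g\|\le A_3\sqrt w$, where $A_3=3(1+7A_0)$. Choosing $L=120+16A_3^2$ in Lemma 2 ensures (c).

Next take $U_i=\psi(\epsilon_i)^2$ and $t=w$. By (S.1) we may use $\nu=\tau^4w$ and $\kappa=\tau^2$, and we have $|\mathbb EU_i-\sigma^2|\le\gamma$. So, except with probability $2e^{-w}$,
$$\big|\|\psi(\boldsymbol\epsilon)\|^2/n-\sigma^2\big|\le4\gamma.$$

These events and those of Lemma 2 hold for all $j$ with probability at least $1-(4+5p)e^{-w}\ge1-9/n$. On their intersection Lemma 1 applies. Since $\rho=O(\sqrt{w/n})$ and $\sqrt{w/n}\le\gamma$, it has two consequences.

First, $\|\psi(\boldsymbol\epsilon-\mathbf f)-\psi(\boldsymbol\epsilon)\|\le\|\mathbf f\|=O(\sqrt w)$. Hence $n^{-1}\sum_i\psi(e_i)^2=\sigma^2+O(\gamma)$.

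Second, at most $2k$ weights differ from one. By (a), $(1-\rho)\widehat{\boldsymbol\Sigma}_Z\preceq\mathbf W\preceq\widehat{\boldsymbol\Sigma}_Z$, so (S.3) gives $\|\mathbf W^{-1}\widehat{\boldsymbol\Sigma}_Z\mathbf W^{-1}-\mathbf I\|=O(\gamma)$. The average weight is at least $1-2k/n\ge1/2$ if $A$ is large, so $(n-d-1)K/n=1+O(w/n)$.

Substituting these estimates in (2.1) proves the theorem. ∎

### S5. Proof of Proposition 3

Assume $\boldsymbol\Sigma_Z=\mathbf I$ and drop $j$. All bounds are uniform in $j$. For a constant $M\ge1$, replacing $w$ by $Mw$ and $\tau_0$ by $M^{1/(2+\delta)}\tau_0$ leaves $\tau$ unchanged. The argument of Section S4 for one response then gives an event $\mathcal E$, of probability at least $1-9n^{-M}$, on which
$$\|\widehat{\boldsymbol\Sigma}_Z^{-1}-\mathbf I\|=O(\gamma),\qquad\|\mathbf f-\mathbf g\|=O(w^{3/2}n^{-1}\log n)=O(\gamma).$$
By the inverse moment assumption and Cauchy–Schwarz on $\mathcal E^c$, we have $\|\mathbb E\widehat{\boldsymbol\Sigma}_Z^{-1}-\mathbf I\|=O(\gamma)$.

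Put $\mathbf T=n^{-1/2}\widehat{\boldsymbol\Sigma}_Z^{-1}\mathbf Z^{\mathrm T}$, so that $\mathbf T\mathbf T^{\mathrm T}=\widehat{\boldsymbol\Sigma}_Z^{-1}$ and
$$n^{1/2}(\widehat{\boldsymbol\theta}-\boldsymbol\theta)=\mathbf T\psi(\boldsymbol\epsilon)+\mathbf T(\mathbf f-\mathbf g).$$
The vector $\mathbf T\mathbf 1$ is nonrandom because the model has an intercept. The first term therefore has covariance $\operatorname{var}\{\psi(\epsilon_1)\}\,\mathbb E\widehat{\boldsymbol\Sigma}_Z^{-1}$, which is within $O(\gamma)$ of $\sigma^2\mathbf I$ by (S.1). It suffices to show that the second term has $L^2$ norm $O(\gamma)$.

On $\mathcal E$ this is immediate. In general, $\tau|x|-\tau^2/2\le\ell_\tau(x)\le\tau|x|$ and the minimality of $\mathbf f$ give $\|\mathbf f-\mathbf g\|\le3\sum_i|\epsilon_i|+n\tau$. This bound is independent of $\mathbf Z$, so the second term has $L^{2+\delta}$ norm $O(n^{3/2})$. By Hölder's inequality, its $L^2$ norm on $\mathcal E^c$ is $O(n^{3/2-M\delta/(4+2\delta)})$, which is $O(\gamma)$ for large $M$. ∎

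For the Pareto example, let $\bar X$ be the sample mean of the covariate and $s_X^2=n^{-1}\sum_i(X_i-\bar X)^2$. Then $\|\widehat{\boldsymbol\Sigma}_Z^{-1}\|\le1+(1+\bar X^2)/s_X^2$. Since $ns_X^2\sim\chi^2_{n-1}$ is independent of $\bar X$, the inverse moment assumption holds.
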